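\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{One Random Point per Cell:\\ A Short Proof of Moment Alignment for Diffusion on Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphons make it possible to describe one diffusion model for graphs of every size.
The DiPhon model of Rozada, Qin, Madeira, Frossard and Ribeiro rests on a moment alignment theorem: a renormalized Jacobi diffusion has the same mean as a cell average of the graphon process, and the two variances differ by an explicit amount.
The existing proof computes both variances in closed form and subtracts them.
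We give a proof that computes neither.
We start one scalar Jacobi diffusion from the value of the graphon at a uniformly random point of the cell.
Its rescaled variance solves both of the linear equations that govern the two variances in question.
The variance gap is therefore a difference of two pure exponentials, which is the theorem.
The argument uses one elementary lemma and covers every initial graphon, resolution and time.
The graphon process is a formal object, and we read it through the same two rules as the original proof.
\end{abstract}

\section{Introduction}
\label{sec::intro}

Diffusion models generate graphs by learning to undo a noising process on the adjacency matrix~\cite{jo,vignac}.
To use such a model at sizes not seen in training, one would like the noising processes at all sizes to come from a common source.
For dense graphs, the natural place for that source is the space of graphons~\cite{lovasz}.

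Rozada et al.~\cite{diphon} develop this idea in DiPhon.
They write a Jacobi stochastic differential equation (SDE) on the graphon, and imitate its average over each cell of an $N\times N$ grid by a scalar diffusion with renormalized parameters.
Their main theorem~\cite[Theorem~1]{diphon} states that the two means agree and that the variances differ by
\begin{equation}\label{eq::gap-intro}
    N^2\beta_0\,e^{-2\kappa t}\;-\;N^2\beta_0\,e^{-(2\kappa+\sigma^2)t}.
\end{equation}
Here $\beta_0$ is the variance of the initial graphon over the cell, $\kappa$ is the rate of mean reversion, and $\sigma$ is the noise level.
Their proof derives equations for three second moments, eliminates one of them, expands the forcing into three exponentials, and solves two inhomogeneous equations.
Nearly all the resulting terms cancel in the final subtraction.

In this work, we obtain the two terms of \eqref{eq::gap-intro} directly.
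Each is the distance from one of the two variances to a common reference, and each solves an equation of the form $\dot y=-cy$.
Our contributions are the following.
\begin{itemize}
    \item[\textbf{C1}] We prove the moment alignment theorem by comparing both processes with one scalar diffusion started at a random point of the cell. No inhomogeneous equation for a variance is solved.
    \item[\textbf{C2}] We deduce from the same comparison the version for a sampled initial graph~\cite[Corollary~1]{diphon}.
    \item[\textbf{C3}] Separately from the proof, we show that the formal cell averages in the theorem can be realized by actual processes, although for $N\ge2$ not as Lebesgue averages of a field of Jacobi diffusions.
\end{itemize}
Section~\ref{sec::related} reviews earlier work, Section~\ref{sec::main} gives the model and the statements, and Section~\ref{sec::limitations} discusses their scope.
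The complete proof of the theorem is in Appendices~\ref{app::lemma} and~\ref{app::theorem}.

\section{Related work}
\label{sec::related}

\paragraph{Diffusions on graphons.}
Athreya, den Hollander and R\"ollin~\cite{athreya} construct graphon-valued diffusions from Wright--Fisher dynamics on vertex types.
DiPhon puts the noise on the edges instead, using the Jacobi diffusion that Avdeyev et al.~\cite{avdeyev} applied to generative modeling.
The only earlier proof of moment alignment that we know is~\cite[Appendix~C]{diphon}, and we share two ingredients with it.
One is the cancellation \eqref{eq::design} built into the renormalization.
The other is the first identity in \eqref{eq::two-gaps}, which is equivalent to the identity used there to eliminate an auxiliary spatial moment $r_t$.
What we add is that $r_t$ is the second moment of a single scalar diffusion, so that it needs no separate derivation, and that this diffusion can be compared just as directly with the renormalized process.
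This second comparison replaces both closed-form variance calculations.

\paragraph{Moment equations and random labels.}
The closure of the moment equations of the Jacobi diffusion is classical~\cite{karlin}, and extends to Pearson diffusions~\cite{forman} and polynomial processes~\cite{cuchiero}.
The elementary identity \eqref{eq::wahlund} is known in population genetics as the Wahlund effect~\cite{wahlund}.
Replacing a continuum of diffusions by one diffusion with a uniformly random label is a known device for graphon particle systems and games~\cite{coppini,lacker}.
We apply that device inside a cell.

\section{From a random point to the cell moments}
\label{sec::main}

\subsection{Preliminaries}

\textbf{Graphons and cells.}
Let $W_0:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $N\ge1$.
We fix one cell $C=I_i\times I_j$ of the uniform $N\times N$ grid and omit the superscript $ij$ used in~\cite{diphon}.
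Writing $z=(x,y)$, the mean and variance of $W_0$ over the cell are
\begin{equation}
    \bar W_0:=N^2\int_C W_0(z)\,dz,
    \qquad
    \beta_0:=N^2\int_C\bigl(W_0(z)-\bar W_0\bigr)^2\,dz.
\end{equation}

\noindent\textbf{The Jacobi diffusion.}
Fix $\kappa,\sigma>0$ and $\mu\in(0,1)$, and put $h(x):=x(1-x)$.
The scalar Jacobi SDE is
\begin{equation}\label{eq::jacobi}
    dX_t=\kappa(\mu-X_t)\,dt+\sigma\sqrt{h(X_t)}\,dB_t.
\end{equation}
We use only its classical well-posedness~\cite{karlin,yamada}.
For every $[0,1]$-valued $X_0$ independent of the Brownian motion $B$, there is a unique $[0,1]$-valued solution, and its conditional law given $X_0=a$ is the law of the solution started at $a$, which is measurable in $a$.

\subsection{The graphon process and its cell averages}
\label{sec::rules}

The forward process of~\cite{diphon} and its cell average are written as
\begin{equation}\label{eq::spde}
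    dW_t(z)=\kappa\bigl(\mu-W_t(z)\bigr)\,dt+\sigma\sqrt{h(W_t(z))}\,dB_t(z),
    \qquad
    \bar W_t=N^2\int_C W_t(z)\,dz,
\end{equation}
where the noise is white in space and time.
As its authors note, this equation is formal.
Their proof gives it meaning through two rules, one at a point and one on a cell~\cite[Section~3.2 and Appendix~C.1]{diphon}.
We take these rules as the definition of \eqref{eq::spde}.
\begin{itemize}
    \item[\textbf{R1}] \emph{At a point.} For each $z$, the process $W_t(z)$ has the law of \eqref{eq::jacobi} started at $W_0(z)$.
    \item[\textbf{R2}] \emph{On a cell.} The process $\bar W_t$ starts at $\bar W_0$ and obeys \eqref{eq::spde} integrated over $C$, with the white-noise isometry. That is, for a continuous martingale $\bar M$,
    \begin{equation}\label{eq::cell}
        d\bar W_t=\kappa(\mu-\bar W_t)\,dt+d\bar M_t,
        \qquad
        \E[\bar M_t^2]=\sigma^2N^4\int_0^t\!\!\int_C\E\bigl[h(W_s(z))\bigr]\,dz\,ds.
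    \end{equation}
\end{itemize}
The original proof prescribes the quadratic variation of $\bar M$ itself, of which R2 keeps only the expectation.
Processes obeying these rules exist by Proposition~\ref{prop::meaning} below, and the results hold for all of them.

\subsection{Aligning the moments}

DiPhon replaces $\bar W_t$ by a $[0,1]$-valued solution of the scalar SDE
\begin{equation}\label{eq::renorm-sde}
    d\tilde W_t=\tilde\kappa(\tilde\mu_t-\tilde W_t)\,dt+\tilde\sigma\sqrt{h(\tilde W_t)}\,d\tilde B_t,
\end{equation}
where $\tilde B$ is a standard Brownian motion and
\begin{equation}\label{eq::params}
    \tilde\sigma^2:=\sigma^2N^2,
    \qquad
    \tilde\kappa:=\kappa-\frac{\sigma^2(N^2-1)}{2},
    \qquad
    \tilde\mu_t:=\E[\bar W_t]+\frac{\kappa}{\tilde\kappa}\bigl(\mu-\E[\bar W_t]\bigr).
\end{equation}
These parameters satisfy
\begin{equation}\label{eq::design}
    2\tilde\kappa+\tilde\sigma^2=2\kappa+\sigma^2=:\lambda.
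\end{equation}

\begin{theorem}[Moment alignment; Theorem~1 of~\cite{diphon}]\label{thm::main}
Let $\bar W_t$ be the cell average in \eqref{eq::spde}, in the sense of R1 and R2, and let $\tilde W_t$ solve \eqref{eq::renorm-sde}--\eqref{eq::params} from $\tilde W_0=\bar W_0$. For all $t\ge0$,
\begin{align}
    \E[\tilde W_t]&=\E[\bar W_t],\\
    \Var(\tilde W_t)-\Var(\bar W_t)&=\beta_0\,N^2\,e^{-2\kappa t}\bigl(1-e^{-\sigma^2t}\bigr).
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app::proof}, and its idea is as follows.
Start \eqref{eq::jacobi} from the value of $W_0$ at a uniformly random point of $C$, and let $u_t:=N^2\Var(X_t)$.
This function starts at $N^2\beta_0$, while both variances in the theorem start at zero.
The equation for $u_t$ can be written in two ways.
With the expected noise intensity as the forcing, it is the equation for $\Var(\bar W_t)$, whose damping rate is $2\kappa$.
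With that intensity expressed through the mean and variance, it is the equation for $\Var(\tilde W_t)$, whose damping rate is $\lambda$.
The same initial excess thus decays at two different rates, which gives \eqref{eq::gap-intro}.

\subsection{Starting from a sampled graph}

In applications one observes an edge indicator $A\sim\mathrm{Ber}(\bar W_0)$, independent of the noise, in place of $\bar W_0$.
DiPhon then starts \eqref{eq::renorm-sde} at $\tilde W_0=A$ and uses $\mu+(A-\mu)e^{-\kappa t}$ in place of $\E[\bar W_t]$ in \eqref{eq::params}.

\begin{corollary}[Sampled initial graph; Corollary~1 of~\cite{diphon}]\label{cor::graph}
With this initialization and $\beta_1:=\bar W_0(1-\bar W_0)$, for all $t\ge0$ we have $\E[\tilde W_t]=\E[\bar W_t]$ and
\begin{equation}
    \Var(\tilde W_t)-\Var(\bar W_t)
    =\beta_0N^2e^{-2\kappa t}\bigl(1-e^{-\sigma^2t}\bigr)
    +\beta_1e^{-2\kappa t}\bigl[1-N^2\bigl(1-e^{-\sigma^2t}\bigr)\bigr].
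\end{equation}
\end{corollary}

This follows by conditioning on $A$ and reusing the comparison, as shown in Appendix~\ref{app::corollary}.

\section{Discussion and limitations}
\label{sec::limitations}

Like the original statement, Theorem~\ref{thm::main} presupposes a solution of \eqref{eq::renorm-sde}.
The proof is valid on any interval $[0,T]$ on which one exists, and uses neither regularity of $W_0$ nor a sign condition on $\tilde\kappa$.
We do not revisit the separate Erd\H{o}s--R\'enyi limit theorem of~\cite{diphon}.

One may ask whether the reading of \eqref{eq::spde} through R1 and R2 is consistent, and whether a literal reading could replace it.
The next result answers both questions.
It is proved in Appendix~\ref{app::meaning} and is not used in the proof of Theorem~\ref{thm::main}.

\begin{proposition}[Meaning of the cell average]\label{prop::meaning}
\leavevmode
\begin{enumerate}
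    \item[(a)] There is an additive random set function $\mathcal W_t$, not depending on $N$, such that $\bar W_t:=N^2\,\mathcal W_t(C)$ obeys R2 for every $N$ and every cell $C$, with the expectations in \eqref{eq::cell} given by R1.
    \item[(b)] If $N\ge2$, no jointly measurable field obeying R1 has a Lebesgue average over $C$ that obeys R2.
\end{enumerate}
\end{proposition}

Thus $\bar W_t$ is the average of a generalized field, and the integral in \eqref{eq::spde} cannot be an ordinary one.
This is a property of the model, and it applies equally to the original proof and to ours.

\section{Conclusion}

We proved the moment alignment theorem of DiPhon by comparing the cell average and its renormalized substitute with one Jacobi diffusion started at a random point of the cell.
The in-cell variance $\beta_0$ enters only as the initial variance of this diffusion.
The two exponentials in the variance gap correspond to the two ways of writing its variance equation.

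\appendix

\section{Proof of the moment alignment theorem}
\label{app::proof}

We record one standard consequence of the It\^o isometry and apply it to three processes.
A dot denotes a time derivative.

\subsection{Mean and variance under a linear drift}
\label{app::lemma}

\begin{lemma}[Linear drift]\label{lem::linear}
Let $k\in\mathbb R$ and let $m$ be a deterministic $C^1$ function. Suppose that $Y_0$ is bounded with mean $m_0$, and that
\begin{equation}\label{eq::linear}
    dY_t=\bigl[\dot m_t-k(Y_t-m_t)\bigr]\,dt+dM_t,
\end{equation}
where $Y$ is adapted and $M$ is a continuous martingale with $\E[M_t^2]=\int_0^tg_s\,ds$ for a continuous function $g$. Then
\[
    \E[Y_t]=m_t,
    \qquad
    \frac{d}{dt}\Var(Y_t)=-2k\Var(Y_t)+g_t.
\]
\end{lemma}

\begin{proof}
The product rule gives $e^{kt}(Y_t-m_t)=Y_0-m_0+\int_0^te^{ks}\,dM_s$.
The stochastic integral is centered and orthogonal to $Y_0$.
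Hence $\E[Y_t]=m_t$, and the It\^o isometry gives $e^{2kt}\Var(Y_t)=\Var(Y_0)+\int_0^te^{2ks}g_s\,ds$.
Now differentiate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm::main}}
\label{app::theorem}

\begin{proof}
Let $X$ solve \eqref{eq::jacobi} from $X_0=W_0(Z)$, where $Z$ is uniform on $C$ and independent of $B$.
Then $\E[X_0]=\bar W_0$ and $\Var(X_0)=\beta_0$, and by R1,
\begin{equation}\label{eq::mixture}
    \E[h(X_t)]=N^2\int_C\E\bigl[h(W_t(z))\bigr]\,dz.
\end{equation}

\textbf{Means.}
Let $m_t:=\mu+(\bar W_0-\mu)e^{-\kappa t}$, so that $\dot m_t=\kappa(\mu-m_t)$.
The processes $X$ and $\bar W$ have the form \eqref{eq::linear} with $k=\kappa$.
For $X$ we have $g_t=\sigma^2\E[h(X_t)]$, and for $\bar W$ we have $g_t=\tilde\sigma^2\E[h(X_t)]$ by \eqref{eq::cell} and \eqref{eq::mixture}.
By Lemma~\ref{lem::linear}, both have mean $m_t$.
Then \eqref{eq::params} shows that $\tilde W$ also has the form \eqref{eq::linear}, with $k=\tilde\kappa$ and $g_t=\tilde\sigma^2\E[h(\tilde W_t)]$, so its mean is $m_t$ too.
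In each case $g$ is continuous by bounded convergence.

\textbf{Variances.}
Put $\bar v_t:=\Var(\bar W_t)$, $u_t:=N^2\Var(X_t)$ and $\tilde v_t:=\Var(\tilde W_t)$.
Every bounded random variable $Y$ satisfies
\begin{equation}\label{eq::wahlund}
    \E[h(Y)]=h(\E[Y])-\Var(Y).
\end{equation}
Lemma~\ref{lem::linear} gives the first column below, and \eqref{eq::wahlund} with \eqref{eq::design} gives the second:
\begin{equation}\label{eq::three}
\begin{alignedat}{2}
    \dot{\bar v}_t&=-2\kappa\,\bar v_t+\tilde\sigma^2\,\E[h(X_t)],&&\\
    \dot u_t&=-2\kappa\,u_t+\tilde\sigma^2\,\E[h(X_t)]&\;&=-\lambda\,u_t+\tilde\sigma^2h(m_t),\\
    \dot{\tilde v}_t&=-2\tilde\kappa\,\tilde v_t+\tilde\sigma^2\,\E[h(\tilde W_t)]&\;&=-\lambda\,\tilde v_t+\tilde\sigma^2h(m_t).
\end{alignedat}
\end{equation}
Subtract the first line from the second in the first column, and the third line from the second in the second column.
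Both times the forcing cancels.
Since $u_0=N^2\beta_0$ and $\bar v_0=\tilde v_0=0$,
\begin{equation}\label{eq::two-gaps}
    u_t-\bar v_t=N^2\beta_0\,e^{-2\kappa t},
    \qquad
    u_t-\tilde v_t=N^2\beta_0\,e^{-\lambda t}.
\end{equation}
Therefore $\tilde v_t-\bar v_t=N^2\beta_0\,e^{-2\kappa t}(1-e^{-\sigma^2t})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor::graph}}
\label{app::corollary}

\begin{proof}
Keep $m_t$, $u_t$ and $\bar v_t$ as above, and let $X^A$ solve \eqref{eq::jacobi} from $A$.
Given $A=a$, the processes $X^A$ and $\tilde W$ are those of the preceding proof for the constant graphon $a$, whose in-cell variance is zero.
Both therefore have conditional mean $\mu+(A-\mu)e^{-\kappa t}$, and \eqref{eq::two-gaps} gives $\Var(\tilde W_t\mid A)=N^2\Var(X^A_t\mid A)$.
The conditional mean has expectation $m_t$, which proves the first claim.
Its variance is $\beta_1e^{-2\kappa t}$, so the law of total variance gives
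\begin{equation}\label{eq::total}
    \Var(\tilde W_t)-\beta_1e^{-2\kappa t}=N^2\bigl[\Var(X^A_t)-\beta_1e^{-2\kappa t}\bigr].
\end{equation}
Since $X^A$ solves \eqref{eq::jacobi} and has mean $m_t$, the function $N^2\Var(X_t^A)$ solves the same equation $\dot y_t=-\lambda y_t+\tilde\sigma^2h(m_t)$ as $u_t$, starting from $N^2\beta_1$.
Together with the first identity in \eqref{eq::two-gaps}, this gives
\[
    N^2\Var(X^A_t)
    =u_t+N^2(\beta_1-\beta_0)e^{-\lambda t}
    =\bar v_t+N^2\beta_0e^{-2\kappa t}+N^2(\beta_1-\beta_0)e^{-\lambda t}.
\]
Inserting this in \eqref{eq::total}, we obtain
\[
    \Var(\tilde W_t)-\bar v_t=\beta_1e^{-2\kappa t}+N^2(\beta_0-\beta_1)\bigl(e^{-2\kappa t}-e^{-\lambda t}\bigr),
\]
which is the stated formula.
\end{proof}

\section{Proof of the proposition on cell averages}
\label{app::meaning}

\begin{proof}[Proof of Proposition~\ref{prop::meaning}]
\textbf{Part (a).}
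Rule R1 determines the bounded measurable function $q_s(z):=\E[h(W_s(z))]\ge0$.
Let $\xi$ be a white noise on $[0,\infty)\times[0,1]^2$.
For a Borel set $S\subset[0,1]^2$, the Wiener integral
\[
    M_t(S):=\sigma\int_0^t\!\!\int_S\sqrt{q_s(z)}\;\xi(ds,dz)
\]
has a version that is a continuous Gaussian martingale, with variance $\sigma^2\int_0^t\int_Sq_s(z)\,dz\,ds$.
Define $\mathcal W_t(S)$ by the linear equation
\[
    d\mathcal W_t(S)=\kappa\bigl(\mu|S|-\mathcal W_t(S)\bigr)\,dt+dM_t(S),
    \qquad
    \mathcal W_0(S)=\int_SW_0(z)\,dz.
\]
By linearity, $\mathcal W_t$ is almost surely additive on any two disjoint sets, and $N$ does not enter its definition.
Taking $S=C$ and multiplying by $N^2$ gives \eqref{eq::cell}.

\textbf{Part (b).}
Suppose that such a field exists, and use the notation of Appendix~\ref{app::theorem}.
Lemma~\ref{lem::linear} gives $\E[X_t\mid X_0]=\mu+(X_0-\mu)e^{-\kappa t}$, which has variance $\beta_0e^{-2\kappa t}$.
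We apply in turn Jensen's inequality with Fubini's theorem, rule R1, the law of total variance, and the first identity in \eqref{eq::two-gaps}, whose proof does not involve $\tilde W$:
\[
    \bar v_t
    \le N^2\int_C\Var(W_t(z))\,dz
    =\E\bigl[\Var(X_t\mid X_0)\bigr]
    =\Var(X_t)-\beta_0e^{-2\kappa t}
    =\frac{\bar v_t}{N^2}.
\]
As $N\ge2$, this forces $\bar v_t=0$ and $\Var(X_t)=\beta_0e^{-2\kappa t}$ for all $t$.
The first line of \eqref{eq::three} then gives $\E[h(X_t)]=0$, so $h(m_t)=\beta_0e^{-2\kappa t}$ by \eqref{eq::wahlund}.
Letting $t\to\infty$ yields $\mu(1-\mu)=0$, a contradiction.
\end{proof}

\end{document}
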